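# CONVERSE AND ACHIEVABILITY BOUNDS FOR APPROXIMATE DIFFERENTIAL PRIVACY ON A FINITE DATA UNIVERSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under two conditions on $(\epsilon,\delta)$, the least mean squared error (MSE) of $(\epsilon,\delta)$-differentially private additive noise for unit $\ell_2$ sensitivity in dimension $M$ is known to be $\mathcal V_M=Mv_0-C+J/M+\mathcal O(M^{-2})$. The converse averages over all rotations, so it concerns a query that one record can move in every direction. We ask how many directions are really needed. Let $\mathcal V_{M,N}$ be the optimal error, over all private mechanisms, of the hardest linear query of unit sensitivity on a universe of $N$ possible records. For all large $M$ and all $N\ge M$ we prove

$$c\,\frac{M^2}{N}-\mathcal O(M^{-2})\ \le\ \mathcal V_M-\mathcal V_{M,N}\ \le\ K\,\frac{M^2}{N}\log\frac{eN}{M}+\mathcal O(M^{-2}).$$

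Up to one logarithm, the three terms of the expansion therefore take effect at universe sizes $M$, $M^2$ and $M^3$. The converse holds for a random query and rests on a stability estimate for rotational averaging. The achievability bound holds for every query and tilts the direction of the noise by the solution of a Poisson equation on the sphere. The same tilt improves the constant term for rank-one matrix records and the $1/M$ term for sign-vector records.

## 1 INTRODUCTION

Gaussian noise is first-order optimal in high dimension among additive mechanisms that protect the whole $\ell_2$ ball of shifts (Wei et al., 2026). Anonymous (2026) found the next two orders. With unit sensitivity, the optimal MSE is $\mathcal V_M=A_M+\mathcal O(M^{-2})$, where

$$A_M=Mv_0-C(\epsilon,\delta)+\frac{J(\epsilon,\delta)}{M},$$

and spherically symmetric generalized gamma noise attains it.

Both converses begin by replacing the noise with a random rotation of itself. This preserves privacy only because every direction is a possible shift. A linear query on a universe of $N$ records has at most $2N$ shifts, and its noise may be designed for them. Two questions follow. **Q1:** How large must the universe be before $A_M$ is a lower bound for some query? **Q2:** Below that size, does every query admit better noise than the best spherical one?

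Write $P_u$ for the law of $Z+u$ with $Z\sim P$, and $D(P;u)$ for the hockey-stick divergence of $P$ from $P_u$. For a subset $S$ of the unit ball of $\mathbb R^M$, consider

$$\mathcal V(S)=\inf\big\{\mathbb E_P|Z|^2:\ D(P;\pm u)\le\delta\ \text{ for all }u\in S\big\}.\tag{1}$$

The full ball gives $\mathcal V_M$. For finite $S$, eq. (1) is also the minimax error over all private mechanisms, including biased and data-dependent ones (Lemma 1). Sensitivity $\Delta_2$ multiplies every error by $\Delta_2^2$.

**Definition 1 (Finite-universe optimal MSE).** $\mathcal V_{M,N}$ is the supremum of $\mathcal V(S)$ over sets $S$ of at most $N$ vectors in the unit ball.

We prove two bounds.

- A **converse** bound answers **Q1**. For $N$ random unit vectors, no mechanism improves on $A_M$ by more than $\mathcal O\big(\frac{M^2}{N}\log\frac{eN}M+M^{-2}\big)$ (Theorem 2).
- An **achievability** bound answers **Q2**. For any $N$ vectors with $M\le N\le M^4$, some noise improves on generalized gamma noise by $\Omega(M^2/N)$ (Theorem 3).

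Replacing the sphere by $N$ random directions perturbs the average privacy constraint by about $\sqrt{M/N}$, which suggests a relative loss of that size. The true relative loss is its square, up to a logarithm. To exploit the perturbation, noise has to depart from spherical symmetry, and we show that this departure has a quadratic privacy cost.

## 2 PRELIMINARIES

### 2.1 Differential privacy

Fix $\epsilon>0$ and $0<\delta<1$. Positive constants $c,K$, and those hidden in $\lesssim$ and $\mathcal O$, depend only on $(\epsilon,\delta)$ and may change between occurrences. "Large $M$" means $M\ge M_0(\epsilon,\delta)$. We write $|\cdot|$ for the Euclidean norm, $\sigma$ for the uniform probability on $\mathbb S^{M-1}$, and $V=|Z|^2/M$.

A data set is a histogram $x\in\mathbb N^N$, and neighbors differ by adding or removing one record. The linear query defined by $S=\{u_1,\dots,u_N\}$ is $Sx=\sum_ix_iu_i$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in T]\le e^\epsilon\Pr[\mathcal M(x')\in T]+\delta$ for all neighbors $x,x'$ and events $T$. For additive noise this is the constraint in eq. (1), with

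$$D(P;u)=\sup_T\,[P(T)-e^\epsilon P_u(T)].$$

The next lemma is a version of the known reduction to data-independent noise (Bhaskara et al., 2012; Edmonds et al., 2020). Appendix A gives the proof.

**Lemma 1 (Additive noise suffices).** *For finite $S$, $\mathcal V(S)$ is the infimum of $\sup_x\mathbb E|\mathcal M(x)-Sx|^2$ over all $(\epsilon,\delta)$-DP mechanisms $\mathcal M$.*

### 2.2 Spherical noise

The divergence of $\mathcal N(0,vI)$ at a unit shift is (Balle & Wang, 2018)

$$g(v)=\Phi\Big(\tfrac1{2\sqrt v}-\epsilon\sqrt v\Big)-e^\epsilon\Phi\Big(-\tfrac1{2\sqrt v}-\epsilon\sqrt v\Big).$$

It is strictly decreasing, and $v_0$ is the root of $g(v_0)=\delta$. We adopt the two assumptions of Anonymous (2026).

**Assumption 1.** $g''(v_0)>0$ and $\delta-v_0g'(v_0)<1$.

**Assumption 2.** The shape constants in eq. (4) of that paper satisfy $p_*\ge\tau_*$.

Both hold, for example, when $\epsilon\in\{\frac14,\frac12,1\}$ and $\delta\le0.6$. The constant $C(\epsilon,\delta)\ge0$ vanishes only when $\epsilon^2v_0^2=v_0-\frac1{12}$. We use the following results of that paper.

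**Theorem 1 (Bounds for the ball; Anonymous, 2026).** *Let Assumption 1 hold and let $M$ be large.*

*(a) (Lemma 9 there.) There are thresholds $\theta_M$, bounded in $C^1$ on compact sets uniformly in $M$, multipliers $\lambda_M\to-1/g'(v_0)$, and levels $\kappa_M$ with $M(\kappa_M-\lambda_M\delta)=A_M+\mathcal O(M^{-2})$, with the following property. Put $T_u=\{z:z\cdot u\le\theta_M(|z|^2/M)\}$. For $|z|^2=Mv$, put $h_M(v)=\int[\mathbf 1_{T_u}(z)-e^\epsilon\mathbf 1_{T_u}(z+u)]\,d\sigma(u)$. Then, for some fixed $0<v_-<v_+$,*

$$v+\lambda_Mh_M(v)\ge\kappa_M+c\,\mathbf 1\{v\notin[v_-,v_+]\}\qquad(v\ge0).\tag{2}$$

*(b) (Lemma 10 and Propositions 1 and 3 there.) For fixed $\rho_+\in(0,1]$ and $p_+>0$ there is a generalized gamma density*

$$f(z)\propto|z|^{(\rho_+-1)M}e^{-\beta|z|^{p_+}},\qquad\beta\sim\frac{\rho_+M}{p_+(Mv_0)^{p_+/2}},$$

*for which $D(f;u)$ is nondecreasing in $|u|$ and at most $\delta$ for $|u|\le1$. Its error is $\mathrm{MSE}^+_M=A_M+\mathcal O(M^{-1})$. Under Assumption 2, both $\mathrm{MSE}^+_M$ and $\mathcal V_M$ equal $A_M+\mathcal O(M^{-2})$.*

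The margin in eq. (2) comes from the proof of the cited lemma. There $h_M\ge-e^\epsilon$ everywhere and $h_M(v)\ge1-(1+e^\epsilon)e^{-1/(32v)}$ near $0$, while $\lambda_M-\kappa_M$ has a positive limit by Assumption 1.

## 3 CONVERSE AND ACHIEVABILITY BOUNDS

### 3.1 Converse bound

**Theorem 2 (Converse bound).** *Let Assumption 1 hold, let $M$ be large, and let $S$ consist of $N\ge M$ independent uniform unit vectors. With probability at least $0.99$,*

$$\mathcal V(S)\ge A_M-K\frac{M^2}{N}\log\frac{eN}M-\frac K{M^2}.$$

*Proof sketch.* The full argument is in Appendix C. Let $\eta=\sqrt{M/N}$ and $L=\log(eN/M)$.

**Step 1 (Deficit).** For a noise density $p$, a deficit $\Gamma\ge0$ measures how far the events $T_u$ are from optimal. Eq. (2) gives $\mathbb EV+\lambda_M\int D(p;u)\,d\sigma\ge\kappa_M+c\Gamma$.

**Step 2 (Sampling, Lemmas 5 and 6).** The divergence is bilinear in the indicators of the level sets of $p$. The difference between its averages over the sphere and over $\pm S$ is therefore given by a random Fourier multiplier. This multiplier has mean zero on each sphere, so its effect is controlled by the angular variation of the level sets.

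**Step 3 (Stability, Lemmas 7 and 8).** The deficit bounds that angular variation at every frequency.

**Step 4 (Absorption).** Steps 2 and 3 give $\int D(p;u)\,d\sigma\le\delta+K\eta\sqrt{L(\Gamma+\eta^2)}$. The term $c\Gamma$ of Step 1 absorbs this error up to $\mathcal O(\eta^2L)$. □

### 3.2 The tilted generalized gamma mechanism

Let $R_M$ be the radius of the noise $f$. For a shift $u$, let $T^f_u=\{z:f(z)>e^\epsilon f(z-u)\}$ be its optimal distinguishing event. For $\omega\in\mathbb S^{M-1}$ define

$$H_u(\omega)=\mathbb E\big[\mathbf 1_{T^f_u}(R_M\omega)-e^\epsilon\mathbf 1_{T^f_u}(R_M\omega+u)\big]-D(f;u).$$

This is the excess leakage at shift $u$ caused by noise in direction $\omega$. It is bounded, has mean zero under $\sigma$, and depends on $\omega$ only through $\omega\cdot u$.

**Definition 2 (Tilted noise).** Let $\pi$ be a symmetric measure on shifts. Let $\Psi_\pi$ solve $-\Delta\Psi_\pi=M\int H_u\,d\pi(u)$, where $\Delta$ is the spherical Laplacian. For $t>0$, the tilted noise is $Z=R_M\omega$, where $\omega$ is independent of $R_M$ and has density proportional to $e^{-tM\Psi_\pi}$ with respect to $\sigma$.

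The tilt leaves the MSE unchanged. It lowers the average leakage at first order in $t$, while the best distinguishing event recovers only a second-order amount.

### 3.3 Achievability bound

**Theorem 3 (Achievability bound).** *Let Assumption 1 hold, let $M$ be large, and let $M\le N\le M^4$. Every set $S$ of at most $N$ vectors in the unit ball satisfies*

$$\mathcal V(S)\le\mathrm{MSE}^+_M-c\,\frac{M^2}N.$$

*Proof sketch.* The full argument is in Appendix D.

**Step 1 (Averaging, Lemma 2).** By convexity, it suffices to meet the privacy constraint on average over an arbitrary distribution $\pi$ on $\pm S$.

**Step 2 (Tilt, Proposition 1).** If $M\int uu^\top d\pi$ is bounded, the tilt lowers the average divergence by a constant multiple of $\int|\nabla\Psi_\pi|^2d\sigma$.

**Step 3 (Energy, Lemma 10).** For a measure on $2N$ shifts of nearly unit length, this integral is $\Omega(M/N)$. Short shifts and strongly anisotropic $\pi$ give savings of their own. □

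**Corollary 1 (Saving from a finite universe).** *Under Assumptions 1 and 2, for large $M$ and all $N\ge M$,*

$$c\frac{M^2}N-\frac K{M^2}\le\mathcal V_M-\mathcal V_{M,N}\le K\frac{M^2}N\log\frac{eN}M+\frac K{M^2}.$$

*In particular, the following conditions hold as $M\to\infty$.*

| $\mathcal V_{M,N}$ equals | Necessary | Sufficient |
|---|---|---|
| $Mv_0+o(M)$ | $N/M\to\infty$ | $N/M\to\infty$ |
| $Mv_0-C+o(1)$ | $N/M^2\to\infty$ | $N/(M^2\log M)\to\infty$ |
| $Mv_0-C+J/M+o(1/M)$ | $N/M^3\to\infty$ | $N/(M^3\log M)\to\infty$ |

*Proof.* Combine Theorems 1(b), 2 and 3. For $N>M^4$, the left inequality follows from $\mathcal V_{M,N}\le\mathcal V_M$. □

The first two rows need only Assumption 1, because they tolerate an error of $\mathcal O(M^{-1})$ in $\mathrm{MSE}_M^+$.

## 4 STRUCTURED QUERIES

Even on a very large universe, a structured query can be easier than a random one.

**Theorem 4 (Symmetric queries).** *Let Assumption 1 hold with $C(\epsilon,\delta)>0$, and let $M$ be large. Let $S$ be the orbit of a unit vector under a closed subgroup of $O(M)$ that contains $-I$ and acts irreducibly. Let $u,u'$ be independent and uniform on $S$. Then*

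$$\mathcal V(S)\le\mathrm{MSE}_M^+-cM^2W(S)+e^{-cM},\qquad W(S)=\mathbb E(u\cdot u')^4-\frac3{M(M+2)}.$$

The quantity $W(S)\ge0$ is the excess over the real Welch bound. It vanishes exactly for spherical 4-designs (Delsarte et al., 1977). Direct moment computations give three cases.

| Records | $\mathbb E(u\cdot u')^4$ | Saving over $\mathrm{MSE}^+_M$ |
|---|---|---|
| Unit $d$-sparse sign vectors, $d=o(M)$ | $\frac1{Md^2}+\frac{3(d-1)^2}{d^2M(M-1)}$ | $\Omega(M/d^2)$ |
| Unit rank-one $n\times n$ matrices, $M=n^2$ | $\frac9{n^2(n+2)^2}$ | $\Omega(1)$ |
| $\{\pm1\}^M/\sqrt M$ | $\frac{3M-2}{M^3}$ | $\Omega(1/M)$ |

Thus $C$ is not the optimal constant for sums of rank-one matrices. Under Assumption 2, $A_M$ can also be beaten at order $1/M$ for sums of sign vectors, although their universe has $2^M$ elements.

## 5 RELATED WORK

**Optimal noise for the $\ell_2$ ball.** Dong et al. (2021) prove a central limit theorem and a sharp leading constant for a class of additive mechanisms. Wei et al. (2026) obtain the leading term for all additive noise, and Anonymous (2026) obtains three terms. The last paper is the closest to this one, and it lists smaller sensitivity sets as outside its scope. Its certificate and its noise are our starting points.

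**Linear queries on a finite universe.** Geometric lower bounds (Hardt & Talwar, 2010; Nikolov et al., 2013) and factorization bounds (Edmonds et al., 2020; Nikolov & Tang, 2024) describe the optimal error of a given query up to constant or logarithmic factors. Such bounds do not resolve the additive terms studied here.

**Techniques.** Bounding a random set of translations through its Fourier transform follows the analysis of random Cayley graphs (Alon & Roichman, 1994). Absorbing a sampling error into a quadratic deficit is the localization principle of learning theory (Bartlett et al., 2005). The Poisson equation is used as in Stein's method, and the energy bound is the polynomial method of Delsarte et al. (1977).

## 6 DISCUSSION AND LIMITATIONS

The two sides of Corollary 1 differ by $\log(eN/M)$, and we do not know whether this factor is needed. Our constants and dimension thresholds are not explicit, and $(\epsilon,\delta)$ is fixed. For $N\ge M^4$, the remainder in Theorem 1 hides the effect.

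Lemma 1 takes the worst case over data sets of unbounded size. Theorem 3 is an existence result, since its noise comes from a separation argument. Its proof, like that of Theorem 4, converts spare privacy into accuracy through a small atom at zero. We do not prove a matching converse for Theorem 4.

## 7 CONCLUSION

For the hardest query on $N$ records, the saving over the $\ell_2$-ball optimum has order $M^2/N$, up to one logarithm and the $\mathcal O(M^{-2})$ accuracy of that optimum. A random universe of size slightly above $M^3\log M$ forces all three terms of $A_M$ on every private mechanism. No universe of size $\mathcal O(M^3)$ does.

# APPENDIX

## A EXACT REDUCTIONS

Laws with bounded MSE form a tight family. Both the MSE and $D(\cdot\,;u)$ are convex and weakly lower semicontinuous. For $D$ this holds because it is the supremum of $\int\psi\,dP-e^\epsilon\int\psi\,dP_u$ over continuous $\psi$ with values in $[0,1]$.

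*Proof of Lemma 1.* Feasible additive noise is a private mechanism. Conversely, let $P^x$ be the law of $\mathcal M(x)-Sx$. For $x\in\{1,\dots,n\}^N$, privacy gives
$$P^x(T)\le e^\epsilon(P^{x\pm e_i})_{\pm u_i}(T)+\delta.$$
Let $P$ be the average of $P^x$ over this box. Shifting the box by $\pm e_i$ changes the average by at most $1/n$ in total variation, so $D(P;\pm u_i)\le\delta+e^\epsilon/n$. The MSE of $P$ is at most the worst-case error of $\mathcal M$. Take a weak limit as $n\to\infty$. □

Call a law even if it is invariant under $z\mapsto-z$.

**Lemma 2 (Average privacy suffices).** *Let $S$ be finite. Suppose that for every symmetric probability $\pi$ on $S\cup-S$ there are an even law $P$ and $s\in[0,1]$ with*
$$\int D(P;u)\,d\pi\le\delta-s,\qquad(1-s)\,\mathbb E_P|Z|^2\le w.$$
*Then $\mathcal V(S)\le w$.*

*Proof.* The law $(1-s)P+s\,\mathrm{Dirac}_0$ has MSE at most $w$ and average divergence at most $\delta$.

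Consider the vectors in $\mathbb R^N$ that dominate $(D(P;u_i))_i$ for some even $P$ with MSE at most $w$. They form a closed, convex, upward-closed set. If it missed $(\delta,\dots,\delta)$, strict separation would give probability weights $\pi_i$ with $\sum_i\pi_iD(P;u_i)>\delta$ for all such $P$. Since $D(P;u)=D(P;-u)$ for even $P$, this is a contradiction. □

## B ESTIMATES ON THE SPHERE

Let $F_\ell$ be the degree-$\ell$ spherical harmonic component of a function $F$, which may take values in a Hilbert space. Then $\|\nabla F\|^2=\sum_\ell\ell(\ell+M-2)\|F_\ell\|^2$. Define

$$\Lambda F=\sum_\ell\min(1,\ell/M)^{1/2}F_\ell.$$

On $\mathbb R^M$, the operator $\Lambda$ acts sphere by sphere. It commutes with the Fourier transform and with radial multipliers.

Let $d_\ell$ be the dimension of the degree-$\ell$ harmonics, and let $Q_\ell$ be the Gegenbauer polynomial with $Q_\ell(1)=1$. Let $\zeta$ be one coordinate of a uniform point of $\mathbb S^{M-2}$. Its density is proportional to $(1-\zeta^2)^{(M-4)/2}$. We use two standard identities (Atkinson & Han, 2012):

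$$Q_\ell(\cos\alpha)=\mathbb E(\cos\alpha+i\zeta\sin\alpha)^\ell,\qquad d_\ell\!\int Q_\ell(\omega\cdot e)Q_\ell(\omega\cdot e')\,d\sigma=Q_\ell(e\cdot e').\tag{3}$$

We also use the logarithmic Sobolev inequality and its transport consequence for a density $q$ (Bakry et al., 2014):

$$\mathrm{Ent}_\sigma(|F|^2)\le\frac{2\|\nabla F\|^2}{M-1},\qquad W_2(q\sigma,\sigma)^2\le\frac{\int|\nabla\log q|^2q\,d\sigma}{(M-1)^2}.\tag{4}$$

**Lemma 3 (Poisson equation).** *Let $e$ be a unit vector, and let $H$ be a bounded mean-zero function of $x=\sqrt M\,\omega\cdot e$. Then $-\Delta\Psi=MH$ has a solution $\Psi=\psi(x)$ with Lipschitz gradient. For unit tangent vectors $\tau$,*

$$|\psi'(x)|\lesssim\frac{\|H\|_\infty}{1+|x|},\qquad|\nabla^2\Psi(\tau,\tau)|\lesssim\|H\|_\infty\big(1+M(e\cdot\tau)^2+M(e\cdot\omega)^2\big).$$

*If $H$ is $\cos kx$ minus its mean, with $k\ge0$, then $|\psi'|\lesssim\gamma_k:=(1+k)^{-1}+M^{-1/2}$.*

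*Proof.* The density of $x$ is proportional to $w(x)=(1-x^2/M)^{(M-3)/2}$. The equation reads $(1-x^2/M)\psi''-(1-1/M)x\psi'=-H$, and it is solved by

$$(1-x^2/M)\,w(x)\,\psi'(x)=\int_x^{\sqrt M}Hw=-\int_{-\sqrt M}^xHw.$$

For $x\ge1$ we have
$$\int_x^{\sqrt M}w\le\frac1x\int_x^{\sqrt M}yw(y)\,dy=\frac{M}{(M-1)x}\,(1-x^2/M)\,w(x).$$
With symmetry and $\int w\asymp1$, this bounds $\psi'$. The equation then gives $(1-x^2/M)|\psi''|\lesssim\|H\|_\infty$.

The Hessian is $M\psi''(e\cdot\tau)^2-x\psi'$, so its bound is immediate for $x^2\le M/2$. Otherwise use $(e\cdot\tau)^2\le1-x^2/M$ and $M\le2x^2$.

For the last claim, let $k\ge1$. Since $w$ decreases on $[0,\sqrt M]$, we have $|\int_x^{\sqrt M}\cos(ky)w(y)\,dy|\le2w(x)/k$ for $x\ge0$. In particular, the mean of $\cos kx$ is $\mathcal O(1/k)$. Hence $|\psi'|\lesssim1/k$ for $x^2\le M/2$. The general bound covers $x^2>M/2$, and also $k<1$. □

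**Lemma 4 (Angular increments).** *Let $(\omega,\omega')$ have a rotation-invariant law with $c/M\le1-\omega\cdot\omega'\le1$. Then $\|\Lambda F\|^2\lesssim\mathbb E|F(\omega)-F(\omega')|^2$.*

*Proof.* The right side is $2\sum_\ell(1-\mathbb EQ_\ell(\omega\cdot\omega'))\|F_\ell\|^2$. By eq. (3), $|Q_\ell(\cos\alpha)|\le\mathbb E(1-(1-\zeta^2)\sin^2\alpha)^{\ell/2}$. Here $\sin^2\alpha\ge c/M$ and $\Pr(|\zeta|\le\frac12)\ge\frac12$. Therefore $1-Q_\ell\ge\frac12(1-e^{-3c\ell/(8M)})\gtrsim\min(1,\ell/M)$. □

## C THE CONVERSE FOR A RANDOM UNIVERSE

We may assume $N\le M^5$. For larger $N$, keep the first $M^5$ vectors, and the resulting loss is absorbed by $K/M^2$. Put $\eta=\sqrt{M/N}$, $L=\log(eN/M)$ and $k_1=2\eta^{-3}$.

### C.1 The sampling error

For $\xi\in\mathbb R^M$ let

$$X(\xi)=\frac1N\sum_i\cos(\xi\cdot u_i)-\int\cos(\xi\cdot u)\,d\sigma(u),\qquad X_k(\omega)=X(k\sqrt M\omega).$$

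Each $X_k$ is an average of $N$ mean-zero functions of the kind in Lemma 3. Averaging their solutions gives $\Psi_k$ with $-\Delta\Psi_k=MX_k$.

**Lemma 5 (Sampling bounds).** *With probability at least $0.99$, for all $0\le k\le k_1$,*

$$\|X_k\|_\infty\lesssim\eta\sqrt L,\qquad\|\nabla\Psi_k\|_\infty\lesssim\gamma_k\eta\sqrt L,\qquad\log\int e^{NX_k^2/16}d\sigma\lesssim L.$$

*Proof.* With probability at least $0.999$, $\frac MN\sum_iu_iu_i^\top\preceq KI$ (Vershynin, 2018, Theorem 4.6.1). On this event, $X_k(\omega)$ has Lipschitz constants $\mathcal O(k_1)$ in $\omega$ and $\mathcal O(1)$ in $k$. By Lemma 3, $\nabla\Psi_k(\omega)$ has Lipschitz constants $\mathcal O(1)$ in $\omega$ and $\mathcal O(M)$ in $k$.

It therefore suffices to bound $X_k(\omega)$ and $e\cdot\nabla\Psi_k(\omega)$ on a net with mesh $\eta/k_1$ in $\omega$, mesh $\eta/(Mk_1)$ in $k$, and mesh $\frac12$ in the unit vector $e$. Such a net has at most $e^{KML}$ points.

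At each net point, both quantities are averages of $N$ independent centered variables. The summands of the first are bounded. Those of the second are $\psi'(\sqrt M\omega\cdot u_i)\sqrt M\,u_i\cdot(e-(e\cdot\omega)\omega)$, which are symmetric and have subgaussian norm $\mathcal O(\gamma_k)$. A union bound proves the first two estimates.

For the third, fix $\omega$. Hoeffding's inequality gives $\mathbb Ee^{NX_k^2/4}\le3$, and $\mathbb E(\partial_kX_k)^2\le1/N$. By Cauchy–Schwarz, $\mathbb E|\partial_ke^{NX_k^2/16}|\lesssim1$. Since $X_0=0$, it follows that $\mathbb E\sup_{k\le k_1}e^{NX_k^2/16}\lesssim k_1$. Integrate over $\omega$ and apply Markov's inequality. □

From now on, fix a set $S$ for which these bounds hold.

**Lemma 6 (Bilinear estimate).** *For $k\le k_1$ and Hilbert-valued functions $F,G$ on the sphere,*

$$\Big|\int X_k\langle F,G\rangle\,d\sigma\Big|\lesssim\eta\sqrt L\,\Big[\gamma_k\big(\|F\|\|\Lambda G\|+\|\Lambda F\|\|G\|\big)+\|\Lambda F\|\|\Lambda G\|\Big].$$

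*Proof.* Split $F=F_-+F_+$ into degrees at most $M$ and degrees above $M$, and split $G$ likewise. Then $\|F_+\|\le\|\Lambda F\|$ and $\|\nabla F_-\|^2\le2M^2\|\Lambda F\|^2$.

The bound on $\|X_k\|_\infty$ handles the pair $(F_+,G_+)$. The pair $(F_-,G_-)$ contributes $M^{-1}\int\nabla\Psi_k\cdot\nabla\langle F_-,G_-\rangle\,d\sigma$, which the bound on $\nabla\Psi_k$ handles.

For the mixed pairs, the variational formula for entropy and eq. (4) give

$$\tfrac N{16}\|X_kF_-\|^2\le\mathrm{Ent}_\sigma(|F_-|^2)+KL\|F_-\|^2\lesssim M\|\Lambda F\|^2+L\|F\|^2.$$

Hence $\|X_kF_-\|\lesssim\eta\|\Lambda F\|+\eta\sqrt{L/M}\,\|F\|$. Multiply by $\|G_+\|\le\|\Lambda G\|$, and treat $(F_+,G_-)$ symmetrically. □

### C.2 The deficit and the level sets

Let $p$ be any probability density with finite MSE. With $T_u$ from Theorem 1(a), $D(p;u)$ exceeds $\int_{T_u}[p(z)-e^\epsilon p(z-u)]\,dz$ by

$$\Gamma_u=\int_{T_u}[e^\epsilon p(z-u)-p(z)]_+\,dz+\int_{T_u^c}[p(z)-e^\epsilon p(z-u)]_+\,dz.$$

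Define the deficit $\Gamma=\int\Gamma_u\,d\sigma(u)+\Pr_p(V\notin[v_-,v_+])$, so that $\Gamma\lesssim1$. Integrating eq. (2) against $p$ gives

$$\mathbb E_pV+\lambda_M\int D(p;u)\,d\sigma(u)\ge\kappa_M+c\Gamma.\tag{5}$$

Encode the level sets of $p$ by $a(z,t)=\mathbf 1\{p(z)>t\}$ for $t>0$. This is a unit vector in $L^2(\mathbb R^M\times\mathbb R_+)$.

We use coordinates $z=\sqrt y\,\omega$, in which $dz=m(y)\,dy\,d\sigma$ with $m(y)\propto y^{M/2-1}$. Note that $m'/m=\mathcal O(1)$ for $y\asymp M$. Let $\mathcal J$ be the set of integers in $[Mv_-/2,2Mv_+]$. Outside the shells $j\le y\le j+1$ with $j\in\mathcal J$, the squared norm of $a$ is at most $\Gamma$.

For $j\in\mathcal J$, let $\nu_j$ be the rotation-invariant law of $(\omega,\omega')$ with $\omega\cdot\omega'=1-(1-\zeta)/j$, where $\zeta$ is conditioned on $|\zeta|\le\frac12$. This law is symmetric in $\omega,\omega'$ and satisfies the hypothesis of Lemma 4. Put $\chi(y)=a(\sqrt y\omega,t)$ and $\chi'(y)=a(\sqrt y\omega',t)$, and define

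$$G=\iint_{j-1<y_1<y_2<j+1}\big[\chi(y_2)(1-\chi'(y_1))+\chi'(y_2)(1-\chi(y_1))\big]\,dy_1dy_2.$$

For a function $Y$ of $(j,\omega,\omega',t)$, write $\mathbb A_j[Y]=m(j)\int_0^\infty\mathbb E_{\nu_j}Y\,dt$ and $\mathbb A=\sum_{j\in\mathcal J}\mathbb A_j$.

**Lemma 7 (Comparison of nearby rays).** $\mathbb A[G]\lesssim\Gamma$.

*Proof.* Fix $y_0\in[Mv_-/4,4Mv_+]$ and $d\in(0,1)$, and write $\theta=\theta_M(y_0/M)$. Let $z$ be uniform on the sphere $|z|^2=y_0$. Given $z$, let $u,u'$ be independent uniform unit vectors, conditioned on $z\cdot u=\theta-d$ and $z\cdot u'=\theta+d$. Then $z\in T_u$ and $z\notin T_{u'}$, and

$$e^\epsilon[p(z-u)-p(z-u')]_+\le[e^\epsilon p(z-u)-p(z)]_++[p(z)-e^\epsilon p(z-u')]_+.$$

Before conditioning, the density of $z\cdot u$ is bounded below on bounded sets. Hence

$$\iint m(y_0)\,\mathbb E[p(z-u)-p(z-u')]_+\,dy_0\,\mathrm dd\lesssim\Gamma.\tag{6}$$

Write $z-u=\sqrt{y_2}\,\omega$ and $z-u'=\sqrt{y_1}\,\omega'$. Then $y_2=y_0+1-2\theta+2d$ and $y_1=y_0+1-2\theta-2d$. The map $(y_0,d)\mapsto(y_1,y_2)$ is injective with Jacobian $4+\mathcal O(1/M)$. Its image contains every pair with $j-1<y_1<y_2<j+1$ and $j\in\mathcal J$. For such a pair $y_0=j+\mathcal O(1)$, so $m(y_0)\asymp m(j)$.

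Let $\alpha,\alpha'$ be the angles of $\omega,\omega'$ from $z$. They are acute, and
$$\sin^2\alpha=\frac{1-(z\cdot u)^2/y_0}{y_2}=\frac1j+\mathcal O(M^{-2}),$$
with the same estimate for $\alpha'$. The tangential directions of $u$ and $u'$ are independent and uniform. Thus $\omega\cdot\omega'=\cos\alpha\cos\alpha'+\zeta\sin\alpha\sin\alpha'$, and

$$1-j(1-\omega\cdot\omega')=(1+\mathcal O(1/M))\,\zeta+\mathcal O(1/M),$$

with nonrandom coefficients. The log-density of $\zeta$ has derivative $\mathcal O(M)$ on $[-\frac23,\frac23]$. On $[-\frac12,\frac12]$, the left side therefore has density at least $c$ times that of $\zeta$.

A rotation-invariant law of a pair is determined by the law of its inner product. So the law of $(\omega,\omega')$ dominates $c\nu_j$. Insert this into eq. (6), and use the identity
$$[p(\sqrt{y_2}\omega)-p(\sqrt{y_1}\omega')]_+=\int_0^\infty\chi(y_2)(1-\chi'(y_1))\,dt.$$
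The symmetry of $\nu_j$ gives the second half of $G$, and each pair $(y_1,y_2)$ is counted for at most two values of $j$. □

Let $\Pi_k$ be the Fourier projection in $z$ onto $|\xi|\le k\sqrt M$.

**Lemma 8 (Stability of spherical symmetry).** *For every $k\ge1$,*

$$\|\Lambda a\|^2\lesssim\sqrt\Gamma,\qquad\|\Lambda\Pi_ka\|^2\lesssim k\Gamma,\qquad\|a-\Pi_ka\|^2\lesssim\frac1k+\sqrt\Gamma.$$

*Proof.* Let $E$ be the event $\int_{j-1}^{j+1}\chi\ge\frac14$, and let $y_*=j+\int_j^{j+1}\chi$. We first show that

$$\int_{j-1}^{j+1}|\chi-\chi'|\le2\sqrt G,\qquad\mathbf 1_{E^c}\int_j^{j+1}\chi\le16G,\qquad\int_j^{j+1}|\chi-\mathbf 1_{[j,y_*]}|\le6\sqrt G.\tag{7}$$

For the first inequality, let $l_1,l_2$ be the lengths of $\{\chi>\chi'\}$ and $\{\chi<\chi'\}$. Then $G\ge(l_1^2+l_2^2)/2\ge(l_1+l_2)^2/4$.

The second is trivial if $G\ge\frac1{64}$. Otherwise, on $E^c$, the first gives $\int_{j-1}^j\chi'\le\frac12$, so $G\ge\frac12\int_j^{j+1}\chi$.

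For the third, let $l=\int_{y_*}^{j+1}\chi=\int_j^{y_*}(1-\chi)$. Then $G\ge l\int_j^{y_*}(1-\chi')\ge l(l-2\sqrt G)$, so $l\le3\sqrt G$.

Also $\mathbb A[\mathbf 1_E]\lesssim\|a\|^2=1$. By Lemma 7 and Cauchy–Schwarz, $\mathbb A[\sqrt G\,\mathbf 1_E]\lesssim\sqrt\Gamma$.

*First bound.* Lemma 4, the symmetry of $\nu_j$, and eq. (7) give

$$\|\Lambda a\|^2\lesssim\Gamma+\mathbb A\Big[\int_j^{j+1}\chi(1-\chi')\Big]\lesssim\Gamma+\mathbb A[\sqrt G\,\mathbf 1_E+G]\lesssim\sqrt\Gamma.$$

*Second bound.* Let $F=\Pi_kF$ with $\|F\|=1$. On the shell $[j,j+1]$, expand $\sqrt m\,a$ and $\sqrt m\,F$ in the orthonormal basis of multiples of $\cos(\pi n(y-j))$, $n\ge0$. Call the coefficients $a_{j,n}$ and $F_{j,n}$. They are functions of $(\omega,t)$.

The basis is uniformly bounded. Lemma 4 and the first inequality of eq. (7) therefore give $\|\Lambda a_{j,n}\|^2\lesssim\mathbb A_j[G]$ for every $n$. Since $|\partial_yF|\le|\nabla F|/(2\sqrt y)$ and $m'/m=\mathcal O(1)$, we have
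$$\sum_{j,n}n^2\|F_{j,n}\|^2\lesssim\|\nabla F\|^2/M+1\lesssim k^2.$$
Cauchy–Schwarz with weights $1+n^2/k^2$ now gives

$$|\langle F,\Lambda a\rangle|^2\lesssim\Gamma+\sum_j\mathbb A_j[G]\sum_{n\ge0}\frac1{1+n^2/k^2}\lesssim k\Gamma.$$

Take the supremum over $F$.

*Third bound.* On shell $j$ put $a_*=\mathbf 1_E\min\{1,k\operatorname{dist}(y,\mathbb R\setminus[j,y_*])\}$, and put $a_*=0$ off the shells. This function does not depend on $\omega'$ and is Lipschitz in $y$. By eq. (7),
$$\|a-a_*\|^2\lesssim1/k+\sqrt\Gamma,\qquad\|\partial_ya_*\|^2\lesssim k.$$

Let $a_{**}$ be the part of $a_*$ of degree at most $M$. Then $\|a-a_{**}\|\le\|\Lambda a\|+\|a-a_*\|$. Its radial and angular derivatives satisfy $\|\nabla a_{**}\|^2\lesssim M\|\partial_ya_*\|^2+M\|a_*\|^2\lesssim Mk$. Hence $\|a_{**}-\Pi_ka_{**}\|^2\le\|\nabla a_{**}\|^2/(Mk^2)\lesssim1/k$. □

### C.3 Proof of Theorem 2

Let $P$ be feasible for $S$ with finite MSE, and let $p$ be the density of $P*\mathcal N(0,\eta^2I)$. Then $p$ is feasible and $\mathbb E_pV=\mathbb E_PV+\eta^2$.

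The smoothing gives $\|a-a(\cdot-h)\|^2=\|p-p(\cdot-h)\|_1\le|h|/\eta$. Average this over $h\sim\mathcal N(0,I/(Mk_1^2))$ and apply Plancherel's theorem. The result is

$$\|a-\Pi_{k_1}a\|^2\lesssim\frac1{k_1\eta}\le\eta^2.\tag{8}$$

Put $b(z,t)=a(z,e^{-\epsilon}t)$. It satisfies the same bounds as $a$, with squared norms multiplied by $e^\epsilon$. The layer-cake formula gives $D(p;u)=1-\langle a,b(\cdot-u)\rangle$. The average of $D(p;u)$ over $\pm S$ is at most $\delta$. With the unitary Fourier transform, it follows that

$$\int D(p;u)\,d\sigma(u)-\delta\le\Big|\int X(\xi)\,\langle\hat a(\xi),\hat b(\xi)\rangle\,d\xi\Big|.\tag{9}$$

Let $\Gamma'=\Gamma+\eta^2$, and let $k_0$ be the least of $1,2,4,\dots$ with $k_0\ge\Gamma'^{-1/2}$. Then $k_0\asymp\Gamma'^{-1/2}$ and $k_0\le2/\eta\le k_1$. We split the integral into three ranges.

*Low frequencies.* Put $a_1=\Pi_1a$ and $a_k=(\Pi_k-\Pi_{k/2})a$ for $k=2,4,\dots,k_0$. Lemma 8 gives $\|a_k\|^2\lesssim1/k$ and $\|\Lambda a_k\|^2\lesssim k\Gamma$. Apply Lemma 6 on each frequency sphere, and then Cauchy–Schwarz in the radius. These bands contribute at most a constant times

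$$\eta\sqrt L\sum_k\big(\gamma_k\|a_k\|\|\Lambda a_k\|+\|\Lambda a_k\|^2\big)\lesssim\eta\sqrt L\,\Big(\sqrt\Gamma\sum_k\gamma_k+\|\Lambda a\|^2\Big)\lesssim\eta\sqrt{L\Gamma}.$$

The last step uses $\sum_k\gamma_k\lesssim1+L/\sqrt M\lesssim1$.

*Middle frequencies.* Between $k_0$ and $k_1$, Lemmas 5 and 8 bound the contribution by $K\eta\sqrt L\,\|a-\Pi_{k_0}a\|^2\lesssim\eta\sqrt{L\Gamma'}$.

*High frequencies.* Above $k_1$, the bound $|X|\le2$ and eq. (8) give $\mathcal O(\eta^2)$.

The right side of eq. (9) is thus $\mathcal O(\eta\sqrt{L\Gamma'})$. By eq. (5),

$$\mathbb E_pV\ge\kappa_M-\lambda_M\delta+c\Gamma-K\eta\sqrt{L(\Gamma+\eta^2)}\ge\kappa_M-\lambda_M\delta-K'\eta^2L.$$

Subtract $\eta^2$, multiply by $M$, and use Theorem 1(a). □

## D THE ACHIEVABILITY MECHANISM

Write $f(z)=e^{-\varphi(|z|^2)}$. By Theorem 1(b), locally uniformly in $v>0$,

$$\varphi'(Mv)\to\frac{1-\rho_++\rho_+(v/v_0)^{p_+/2}}{2v},\qquad\varphi''(Mv)=\mathcal O(1/M).\tag{10}$$

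The variable $\beta R_M^{p_+}$ is gamma distributed with shape of order $M$. Hence $R_M^2/M$ leaves any fixed neighborhood of $v_0$ with exponentially small probability.

### D.1 The privacy cost of a tilt

**Lemma 9 (First variation with quadratic remainder).** *Let $\frac12\le|u|\le1$, let $q$ be a positive $C^1$ density on the sphere, and let $p(z)=f(z)q(z/|z|)$. Then*

$$D(p;u)\le D(f;u)+\int H_uq\,d\sigma+\frac KM\int(u\cdot\nabla\sqrt q)^2d\sigma+e^{-cM}.$$

*Proof.* The first two terms add up to $\int_{T_u^f}[p(z)-e^\epsilon p(z-u)]\,dz$. We bound the excess of $D(p;u)$ over this value.

Put $w(z)=\sqrt{q(z/|z|)}$, $\mathcal L(z)=\log(f(z)/f(z-u))$ and $s(z)=|\mathcal L(z)-\epsilon|$. Let $\overline w$ and $\underline w$ be the larger and smaller of $w(z)$ and $w(z-u)$. Both on and off $T^f_u$, the integrand of the excess is at most

$$e^\epsilon\min\{f(z),f(z-u)\}\,[\overline w^2-e^s\underline w^2]_+.\tag{11}$$

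It is also at most $p(z)+e^\epsilon p(z-u)$. The radius has the same law under $p$ and $f$. So points outside the annulus $\mathcal A=\{v_0/2\le|z|^2/M\le2v_0\}$ contribute at most $e^{-cM}$.

On $\mathcal A$, eq. (10) shows that $\mathcal L(z)$ is $|u|^2-2z\cdot u$ times a factor in $[c,K]$. Hence there is a constant $x_0$ such that $s\ge1$ whenever $|z\cdot u|\ge x_0$.

*Points with $|z\cdot u|\ge x_0$.* Use $\overline w^2-e^s\underline w^2\le(\overline w-\underline w)^2/(1-e^{-s})$. Since $f$ is radially nonincreasing, its minimum on a segment is attained at an endpoint. Thus expression (11) is at most $K\int_0^1\big(f\,(\partial_uw)^2\big)(z-ru)\,dr$.

*Points with $|z\cdot u|<x_0$.* Consider a line parallel to $u$ through such a point of $\mathcal A$, and its segment $|z\cdot u|\le x_0+1$. On this segment, $f$ is comparable to a constant and $\partial_u\mathcal L=-2|u|^2\varphi'+\mathcal O(1/M)\le-c$. Let $w_0$ be the minimum and $o$ the oscillation of $w$ there.

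If $w_0\le o$, the bracket in (11) is at most $4o^2$. Otherwise it is at most $[4w_0o-sw_0^2]_+$, whose integral along the segment is $\mathcal O(o^2)$ because $|\partial_u\mathcal L|\ge c$. In both cases, $o^2$ is at most a constant times the integral of $(\partial_uw)^2$ along the segment.

The contribution of $\mathcal A$ is therefore at most $K\int_{|z|^2\ge Mv_0/4}f\,(\partial_uw)^2dz$. To finish, note that $\partial_uw=u\cdot\nabla\sqrt q/|z|$. □

Let $\mathcal E(\pi)=\int|\nabla\Psi_\pi|^2d\sigma$.

**Proposition 1 (Gain of the tilt).** *For each $B\ge1$ there is $t=t(B,\epsilon,\delta)>0$ with the following property. Let $\pi$ be a symmetric measure of mass at most $1$ on $\{\frac12\le|u|\le1\}$, with $M\int uu^\top d\pi\preceq BI$. Then the tilted noise $p$ is even, has error $\mathrm{MSE}_M^+$ and covariance at most $3v_0I$, and satisfies*

$$\int D(p;u)\,d\pi\le\delta-\frac t8\,\mathcal E(\pi)+e^{-cM}.$$

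*Proof.* Write $\Psi=\Psi_\pi$, $q\propto e^{-tM\Psi}$ and $\mathcal E_t=\int|\nabla\Psi|^2q\,d\sigma$. Since $H_{-u}(\omega)=H_u(-\omega)$, the function $\Psi$ is even. Averaging Lemma 3 over $\pi$ gives $\|\nabla^2\Psi\|_{\rm op}\le KB$.

Integration by parts gives

$$\iint H_uq\,d\sigma\,d\pi=\frac1M\int\nabla\Psi\cdot\nabla q\,d\sigma=-t\mathcal E_t.$$

Since $\nabla\sqrt q=-\frac{tM}2\sqrt q\,\nabla\Psi$, the quadratic term in Lemma 9 integrates to at most $KBt^2\mathcal E_t$. For small $t$, the two terms sum to at most $-t\mathcal E_t/2$.

By eq. (4), $W_2(q\sigma,\sigma)\le2t\sqrt{\mathcal E_t}$. The function $|\nabla\Psi|$ is $KB$-Lipschitz. So, for small $t$,
$$\sqrt{\mathcal E(\pi)}\le(1+2KBt)\sqrt{\mathcal E_t}\le2\sqrt{\mathcal E_t}.$$
This proves the divergence bound.

Finally, $q\sigma$ has Bakry–Émery curvature at least $M-2-KBtM\ge M/2$. Its Poincaré inequality and evenness give $\mathbb E(\omega\cdot e)^2\le2/M$ for every unit vector $e$. Multiply by $\mathbb ER_M^2\le\frac32Mv_0$. □

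### D.2 The energy of a measure

**Lemma 10 (Energy bounds).** *There is a constant $r\in[\frac12,1)$ such that the following hold for large $M$.*

*(a) Let $\pi$ have mass in $[\frac12,1]$ and be supported on at most $2N\le2M^4$ points with $r\le|u|\le1$. Then $\mathcal E(\pi)\gtrsim M/N$.*

*(b) In the setting of Theorem 4, the uniform measure $\pi$ on $S$ has $\mathcal E(\pi)\gtrsim MW(S)$.*

*Proof.* Let $\hat u=u/|u|$, $x=\sqrt M\omega\cdot\hat u$ and $x_\pm=\pm\frac1{2\sqrt{v_0}}-\epsilon\sqrt{v_0}$. Let $M\to\infty$ and $|u|\to1$. By eq. (10) and the concentration of $R_M$, $H_u$ converges boundedly, for $x\ne x_\pm$, to

$$H_\infty(x)=\mathbf 1\{x<x_+\}-e^\epsilon\mathbf 1\{x<x_-\}-\delta.$$

For fixed $\ell$, we have $d_\ell\asymp M^\ell$, and $\sqrt{d_\ell}\,Q_\ell(x/\sqrt M)$ converges coefficientwise to the normalized Hermite polynomial $\mathrm{He}_\ell(x)/\sqrt{\ell!}$. The density of $x$ is $\mathcal O(e^{-x^2/4})$ and tends to the normal density $\phi$. Dominated convergence and $e^\epsilon\phi(x_-)=\phi(x_+)$ give, for $\ell\ge1$,

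$$c_\ell(u):=\sqrt{d_\ell}\int H_u\,Q_\ell(\omega\cdot\hat u)\,d\sigma\ \to\ c_\ell:=-\frac{\phi(x_+)}{\sqrt{\ell!}}\big[\mathrm{He}_{\ell-1}(x_+)-\mathrm{He}_{\ell-1}(x_-)\big].$$

Keeping one degree of $\Psi_\pi$ and using eq. (3), we obtain

$$\mathcal E(\pi)\ge\frac{M^2}{\ell(\ell+M-2)}\iint c_\ell(u)c_\ell(u')\,Q_\ell(\hat u\cdot\hat u')\,d\pi\,d\pi.\tag{12}$$

(a) The even part of $H_\infty$ is bounded, and it is nonconstant because $c_2\ne0$. It is therefore not a polynomial, so we can fix an even $\ell\ge10$ with $c_\ell\ne0$. Choose $r$ so that $c_\ell(u)/c_\ell\in[\frac12,2]$ for $r\le|u|\le1$ and large $M$.

The polynomial $\mathrm{He}_\ell$ has even degree and positive leading coefficient. Coefficientwise convergence thus gives $Q_\ell\ge-K/\sqrt{d_\ell}\ge-KM^{-5}$. The diagonal has $\pi\otimes\pi$-mass at least $1/(8N)$, and $Q_\ell(1)=1$. Eq. (12) yields $\mathcal E(\pi)\gtrsim M(1/N-KM^{-5})\gtrsim M/N$.

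(b) We have $\mathrm{He}_3(x_+)-\mathrm{He}_3(x_-)=3v_0^{-3/2}(\epsilon^2v_0^2-v_0+\frac1{12})$. So $c_4\neq0$ when $C(\epsilon,\delta)>0$, and $c_4(u)$ is constant on $S$. Irreducibility gives $\int uu^\top d\pi=I/M$, and hence $\mathbb E(u\cdot u')^2=1/M$. From

$$Q_4(s)=\frac{(M+2)(M+4)s^4-6(M+2)s^2+3}{M^2-1}$$

we get $\mathbb EQ_4(u\cdot u')=\frac{(M+2)(M+4)}{M^2-1}W(S)$. Apply eq. (12) with $\ell=4$. □

### D.3 Proof of Theorem 3

We verify the hypothesis of Lemma 2 for a given symmetric probability $\pi$. Let $\Sigma=M\int uu^\top d\pi$. Let $\mu$ be the sum of its eigenvalues above $B$, and let $\Pi$ project onto their eigenvectors. The constant $B$ is fixed in Case 1, and a small constant $\beta_0>0$ is fixed in Case 2.

**Case 1: $\mu\ge\beta_0M^2/N$.** Then $\mu>B$. Use Gaussian noise with covariance $v_0(I+\Pi)$. Its MSE is at most $Mv_0+v_0\mu/B$. Its divergence at $u$ is at most
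$$g\Big(\frac{v_0}{1-\frac12|\Pi u|^2}\Big)\le\delta-b_1|\Pi u|^2,$$
for a constant $b_1>0$ that does not depend on $B$. We may therefore take $s=b_1\mu/M$.

Write $\mathrm{MSE}_M^+\ge Mv_0-K_0$ with $K_0>0$. Since $\mu>B$,

$$(1-s)\,\mathrm{MSE}\le\mathrm{MSE}_M^+-\mu\Big(b_1v_0-\frac{v_0+K_0}B\Big).$$

Fix $B\ge1$ so that the bracket is at least $b_1v_0/2$. The saving is then $\Omega(M^2/N)$.

**Case 2: $\mu<\beta_0M^2/N$.** Let the linear map $\Xi$ multiply each eigenvector of $\Sigma$ with eigenvalue $\lambda>B$ by $\sqrt{B/\lambda}$, and fix the others. The image $\pi'$ of $\pi$ under $\Xi$ lies in the unit ball and satisfies $M\int uu^\top d\pi'\preceq BI$. Let $\mu'=\pi'\{|u|<r\}$, with $r$ from Lemma 10. There are two candidate noises for $\pi'$.

- If $\mu'\le\frac12$, tilt by the restriction of $\pi'$ to $\{|u|\ge r\}$. Bound the divergence by $1$ on the remaining shifts. Proposition 1 and Lemma 10(a) give average divergence at most $\delta+\mu'-2b_2M/N$, for a constant $b_2\in(0,\frac12]$. The term $e^{-cM}$ is absorbed because $N\le M^4$.
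- Use $f$ itself. By eq. (10), $D(f;u)\to g(v_0/r^2)<\delta$ for $|u|=r$. Monotonicity in $|u|$ then gives average divergence at most $\delta-c\mu'$.

Choose the first if $\mu'\le b_2M/N$, and the second otherwise. Either way we obtain even noise $Z'$ with error $\mathrm{MSE}_M^+$ and covariance at most $3v_0I$. Its average divergence is at most $\delta-s$, where $s=b_3M/N$ and the constant $b_3>0$ does not depend on $\beta_0$.

The noise $Z=\Xi^{-1}Z'$ has the same divergence at $u$ as $Z'$ has at $\Xi u$. Its MSE is at most $\mathrm{MSE}_M^++3v_0\mu$. Since $\mathrm{MSE}_M^+\ge Mv_0/2$,

$$(1-s)\,\mathbb E|Z|^2\le\mathrm{MSE}_M^+-v_0\Big(\frac{b_3}2-3\beta_0\Big)\frac{M^2}N.$$

Take $\beta_0=b_3/12$. Lemma 2 completes the proof. □

### D.4 Proof of Theorem 4

Apply Proposition 1 with $B=1$ to the uniform measure on $S$. The tilted noise is invariant under the group, so $D(p;u)$ is constant on $S$. By Lemma 10(b), it is at most $\delta-s$ with $s=cMW(S)-e^{-cM}$.

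If $s>0$, mix $p$ with an atom of mass $s$ at zero. Otherwise use $f$. In both cases the noise is feasible and has MSE at most $(1-s)\mathrm{MSE}_M^+$. This gives the stated bound after adjusting $c$. □
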